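\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\rend}{\hfill$\maltese$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathfrak{g}}
\newcommand{\esc}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\operatorname{grad}(\mathcal{L})}
\newcommand{\He}{\operatorname{He}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Critical values of biased ReLU networks]{Critical values of biased ReLU networks:\\
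Exponentially small minima \& a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how small the population loss can be at a non-global critical
point of a shallow ReLU network with bias. The inputs are Gaussian, the target
is $I_d$ with common bias $\gamma$, and the student has $k$ neurons with unit
output weights. If $\gamma\ge0$ or $k=d$, positive critical values are bounded
below by a power of $d$. If $\gamma<0$, the least positive critical value has
exact order $d^{-1/2}e^{-\gamma^2d/2}$ for every $k>d$. For $k\le2d$ it is
attained at a spurious minimum, and we estimate the barrier around this minimum
from both sides. From $k=2d+1$ on, the barrier vanishes to leading order. For
$k=d+1$ the critical points of small loss are classified. They include a
symmetric family of non-degenerate minima that has no fractional power series.
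The proofs use no numerical computation.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A shallow ReLU network with $d$ Gaussian inputs, trained to reproduce the
target $I_d$, can have local minima that are not global. For bias free networks
this was established by Safran \& Shamir~\cite{SS}. Arjevani \&
Field~\cite{AF21,AF22} arranged such spurious minima in symmetric families,
parametrized by $d$ and represented by fractional power series (FPS) in $1/d$.
The loss along these families obeys a power law. It has a positive limit for
type I and is of order $1/d$ for type II, and the same orders are found after
one or two neurons are added. See also~\cite{Arj,HLS}. For this target we know
of no published example with loss of smaller order.

Field~\cite{Field} recently computed the loss for networks with bias. He
observed that it is not subanalytic, so the general reason for the existence of
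FPS is lost. His numerics nevertheless indicate that the known families
continue to the biased network with the same power laws. Those families have
zero target bias and as many neurons as inputs. Our purpose is to find how far
the picture extends when these two restrictions are dropped.

Give each target neuron the bias $\gamma$, let the student have $k\ge d$
neurons, and let $\gap(k,d)$ be the infimum of the positive critical values of
the loss. If $\gamma\ge0$ or $k=d$, we prove that $\gap(k,d)\ge d^{-N}$ for
large $d$, where $N$ is an absolute constant. In all other cases power laws
fail. For every $\gamma<0$, however small, and every $k>d$,
Theorem~\ref{thm:gap} gives
\[
\kappa-o(1)\;\le\;
\gap(k,d)\cdot|\gamma|^3\sqrt{2\pi d}\;e^{\gamma^2d/2}\;\le\;1,
\]
where $\kappa=\min_{z\ge1}z^{-2}e^{\gamma^2(z-1)^2/2}$. The upper bound is
asymptotically attained when $k=d+1$, and the lower bound when $k\ge2d$.

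For $d<k\le2d$ the least critical value belongs to a spurious minimum
(Theorem~\ref{thm:valley}). Put $m=k-d-1$ and suppose that $m$ exceeds a
suitable multiple of $\log d$. To travel from this minimum to a global minimum,
it is necessary and sufficient to climb to a level of order
$m^{-1/2}e^{-\gamma^2m/2}$. So added neurons lower the barrier geometrically,
while the order of the loss at the minimum stays fixed. When $k=2d$ the loss
must still rise by a factor $e^{\gamma^2/2}-o(1)$. When $k\ge2d+1$ a factor
$1+1/d$ suffices, from any point of small loss. Finally, when $k=d+1$ we find
all critical points of small positive loss. They are non-degenerate minima, and
the most symmetric family has no FPS (Theorem~\ref{thm:one} and
Corollary~\ref{cor:fps}).

\begin{rems}
(1) The example is simple. Reversing every target neuron changes the output by
the affine function $-\sum_j(x_j-\gamma)$. When $\gamma<0$, one further neuron
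cancels this error outside a half space at distance $|\gamma|\sqrt d$ from the
origin. Most of the work goes into showing that, at any width, every network of
small loss can be deformed to one of this kind with almost no increase in the
loss.\\
(2) That a reversed ReLU neuron can be corrected by an affine term is well
known; see Martinelli \emph{et al.}~\cite{MSGB}. Minima containing a neuron
that is active on all of a finite data set are studied by Sandbrink
\emph{et al.}~\cite{Sand}. Ours may be seen as population counterparts.
Zimmermann \emph{et al.}~\cite{Zim} construct a bias free planar teacher with
spurious minima at every width.\\
(3) The closest earlier lower bound is due to Zhou, Ge \& Jin~\cite{ZGJ}. For
absolute value activation without bias, they exclude non-global critical points
below an inverse polynomial threshold, at every width. Our example shows that
no such threshold exists for biased ReLU networks in general. We borrow three
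ideas from their proof: locating neurons by test functions, separating a
non-negative part of the residual, and the descent direction used in
Proposition~\ref{prop:descent}. Our test function plays the role of a dual
certificate in super-resolution~\cite{CF}. What is new is the control of
reversed and nearly affine neurons, with an error small enough to detect
constant factors in an exponentially small loss.\\
(4) We have not tried to optimize $N$, and we do not decide whether the
critical points of small loss include local minima when $k>2d$. Positivity of
the output weights is essential to the proofs.\rend
\end{rems}

The sections are arranged as follows. Section~\ref{sec:back} fixes notation and
Section~\ref{sec:cube} describes a cube of explicit networks.
Sections~\ref{sec:I} and~\ref{sec:II} reduce an arbitrary network of small loss
to this cube. Section~\ref{sec:main} contains the results on critical values
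and barriers, and Section~\ref{sec:one} treats $k=d+1$. The Gaussian integrals
we need are collected in Appendix~\ref{app}.

\section{Background and notational conventions}\label{sec:back}
\subsection{The loss}
Let $x\sim\mathcal N(0,I_d)$. Write $\langle\,,\rangle$ and $\|\;\|$ for the
inner product and norm of the associated $L^2$ space, and $|\;|$ for Euclidean
length. Let $\sigma(t)=\max\{0,t\}$ and let $\phi$ be the standard normal
density. A row $(w,\beta)$ of weights and bias is identified with the affine
function $\ell(x)=wx-\beta$. Thus $\|\ell\|^2=|w|^2+\beta^2$ and
\[
|\ell(x)|\le\|\ell\|\,\omega(x),\quad\text{where }\omega(x)=(1+|x|^2)^{1/2}.
\]
Fix $\gamma\in\real$ and $k\ge d$. The target rows are $t_j=x_j-\gamma$,
$j\in[d]=\{1,\ldots,d\}$. The space $M(k,d+1)$ of $k\times(d+1)$ matrices
carries the Frobenius inner product. If $\WW\in M(k,d+1)$ has rows
$\ell_i=(w_i,\beta_i)$, its \emph{residual} and \emph{loss} are
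\[
r=\sum_{i\in[k]}\sigma(\ell_i)-\sum_{j\in[d]}\sigma(t_j),\qquad
\LL(\WW)=\tfrac12\|r\|^2.
\]
The global minimum of $\LL$ is zero. For a matrix $\mathbf a$ with rows $a_i$,
set
\begin{equation}\label{eq:grad}
\langle\grad(\WW),\mathbf a\rangle=
\Big\langle r,\sum_i\one_{\{\ell_i>0\}}a_i\Big\rangle.
\end{equation}
This is the gradient of $\LL$ with respect to the non-zero rows of $\WW$. We
call $\WW$ \emph{critical} if it vanishes, so every local minimum is critical.

\begin{rem}
Zero rows are allowed for convenience. They can be removed, without changing
$r$ or criticality, by dividing a non-zero row into positive multiples of
itself. The normalized biases $\bar\beta_i=\beta_i/|w_i|$ used
in~\cite{Field} are a change of coordinates wherever they are defined. They
give the same critical points, minima and non-degeneracy.\rend
\end{rem}

\begin{Def}
The \emph{gap} is
\[
\gap(k,d)=\inf\{\LL(\WW)\mid\WW\text{ is critical and }\LL(\WW)>0\}.
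\]
The \emph{escape level} $\esc(\WW)$ is the infimum, over continuous paths from
$\WW$ to a global minimum, of the largest value of $\LL$ on the path.
\end{Def}

\subsection{Conventions on constants}
We always assume $d\ge d_0(\gamma)$. The letter $C$ denotes constants depending
only on $\gamma$, and $o(1)$ refers to $d\to\infty$, uniformly in $k$ and $\WW$.
Powers of $d$ will mostly be harmless. Accordingly,
\[
X\lesssim Y\quad\text{means}\quad X\le Cd^aY
\text{ for some absolute constant }a,
\]
and $O^\star(Y)$ denotes a quantity whose absolute value is $\lesssim Y$.
\emph{No constant depends on $k$.}

\section{A cube of explicit networks}\label{sec:cube}
For $c\in[0,1]^d$, let $A_c=\sum_jc_jt_j$. Denote by $\WW_c$ any matrix whose
non-zero rows are the non-zero members of the list
\[
(1-c_j)t_j,\quad-c_jt_j\quad(j\in[d]),\qquad A_c.
\]
Call $c_j$ \emph{fractional} if $0<c_j<1$. If $c\ne0$, the number of non-zero
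rows is $d+1$ plus the number of fractional coordinates. So, with $m=k-d-1$,
the matrix $\WW_c$ can be formed in $M(k,d+1)$ exactly when $c$ lies in
\[
\cC_k=\{0\}\cup\{c\in[0,1]^d\mid
c\text{ has at most $m$ fractional coordinates}\}.
\]
This is $\{0\}$ for $k=d$, the $m$-skeleton of the cube for $k>d$, and the
whole cube for $k\ge2d+1$.

Since $\sigma(-t)=\sigma(t)-t$, the residual of $\WW_c$ is $\sigma(-A_c)$. Put
$\psi(R)=\frac12\EE\,\sigma(Z-R)^2$, where $Z$ is standard normal, and
$\nu(c)=(\sum_jc_j)^2/|c|^2\le d$. The loss at $\WW_c$ is
\begin{equation}\label{eq:E}
\cE(c)=\tfrac12\|\sigma(-A_c)\|^2=|c|^2\,\psi\big(-\gamma\sqrt{\nu(c)}\big),
\qquad\cE(0)=0.
\end{equation}
The first expression shows that $\cE$ is convex and homogeneous of degree two.

\begin{rem}\label{rem:lift}
A polygonal path in $\cC_k$ lifts to a continuous path of matrices $\WW_c$ in
$M(k,d+1)$, starting from any given choice of the first matrix. Indeed, along
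each segment at most $k$ members of the list are not identically zero. Those
that vanish at the start of the segment can be assigned to rows that are zero
there.\rend
\end{rem}

\begin{exam}
Let $\gamma<0$. At a vertex with $p$ coordinates equal to $1$, the value of
$\cE$ is $\cE_p=p\,\psi(|\gamma|\sqrt p)$. By Lemma~\ref{lem:gauss}(1),
\begin{equation}\label{eq:Ep}
\cE_p\le\frac{e^{-\gamma^2p/2}}{|\gamma|^3\sqrt{2\pi p}},
\end{equation}
and the ratio of the two sides tends to $1$ as $p\to\infty$. It follows that
$\cE_p\le C\cE_q$ for $p\ge q\ge1$, and that $\cE_d=\min_{p\in[d]}\cE_p$ for
large $d$. For $\gamma=-1$ we have $\cE_{100}<10^{-23}$.\rend
\end{exam}

\begin{lemma}\label{lem:cube}
Let $\gamma<0$ and $\kappa=\min_{z\ge1}z^{-2}e^{\gamma^2(z-1)^2/2}$. Consider
points $c$ of the cube with $\max_jc_j=1$.
\begin{enumerate}
\item If $c$ has at most $n$ non-zero coordinates, then $\cE(c)\ge\kappa\cE_n$.
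\item There is such a point with $\cE(c)=(\kappa+o(1))\cE_d$ and
$\sum_jc_j\ge d/C$.
\item If a zero coordinate of $c$ is replaced by $|c|^2/\sum_jc_j$, the new
point $c'$ lies in the cube and
$\cE(c')\le(1+1/\nu(c))\,e^{-\gamma^2/2}\,\cE(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Regard $c$ as a point of $\real^n$, with mean coordinate $\bar c$, and set
$z=\sqrt n/|c|\ge1$. Then $\bar c\le1/z$, and so
\begin{equation}\label{eq:var}
n-\nu(c)=z^2\sum_{j\in[n]}(c_j-\bar c)^2\ge z^2(1-1/z)^2=(z-1)^2.
\end{equation}
Since $\psi/\phi$ is decreasing,
$\cE(c)\ge z^{-2}e^{\gamma^2(n-\nu(c))/2}\cE_n\ge\kappa\cE_n$.

(2) Take $c=(1,1/z_0,\ldots,1/z_0)$, where $z_0$ attains the minimum defining
$\kappa$. Then $|c|^2/d\to z_0^{-2}$, and the identity in~\eqref{eq:var} gives
$d-\nu(c)\to(z_0-1)^2$. Now use $\psi(R)\sim\phi(R)/R^3$.

(3) We have $|c|^2\le\sum_jc_j$. Substitution gives $\nu(c')=\nu(c)+1$ and
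$|c'|^2=(1+1/\nu(c))|c|^2$. Use again that $\psi/\phi$ is decreasing.
\end{proof}

\section{Networks with small loss: I}\label{sec:I}
In this section and the next, $\WW$ is fixed and $\eps>0$ satisfies
$\|r\|\le\eps\le d^{-a}$, where the absolute constant $a$ is as large as we
need. Only finitely many estimates are made. So any quantity shown to be
$\lesssim\eps^\theta$, for an explicit $\theta>0$, may be assumed less than
$1/d$.

\subsection{Sorting the rows}
Given a row $\ell=(w,\beta)$ and $j\in[d]$, write $\ell=w_jt_j+y_j$. The affine
function $y_j$ does not involve $x_j$, and
\begin{equation}\label{eq:y}
\|y_j\|^2=|w|^2-w_j^2+(\beta-\gamma w_j)^2.
\end{equation}
Say that $\ell$ is \emph{aligned} with $t_j$ if $\|y_j\|<|w_j|/2$. This can
hold for at most one $j$, since it forces $|w_j|>|w_l|$ for $l\ne j$. If
$\ell_i$ is aligned with $t_j$, we write
\[
\ell_i=\pm\mu_i(t_j+\eta_i),\qquad\mu_i=|w_{ij}|,\qquad
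\rho_i=\|\eta_i\|<\tfrac12,
\]
and put $i$ in $I_j^+$ or $I_j^-$ according to the sign. Here $\eta_i$ is
independent of $t_j$. The remaining indices go in $I_{\rm on}$ if $\beta_i<0$
and in $I_{\rm off}$ otherwise.

Let $U_i$ be $\{\pm t_j>0\}$, $\real^d$ or $\emptyset$ according as $i$ lies in
$I_j^\pm$, $I_{\rm on}$ or $I_{\rm off}$. Let $S_i$ be the symmetric difference
of $U_i$ and $\{\ell_i>0\}$. Define
\[
D_i=\sigma(\ell_i)-\one_{U_i}\ell_i=|\ell_i|\one_{S_i}\ge0,\qquad D=\sum_iD_i.
\]
Let $A_j^\pm$ and $A$ be the sums of the rows indexed by $I_j^\pm$ and
$I_{\rm on}$. Almost everywhere,
\begin{equation}\label{eq:dec}
r=f+D,\qquad f=a_0+\sum_{j\in[d]}\one_{\{t_j>0\}}a_j,
\end{equation}
where $a_j=A_j^+-A_j^--t_j$ and $a_0=A+\sum_jA_j^-$.

For an aligned row, $|t_j|+|t_j+\eta_i|=|\eta_i|$ on $S_i$. In particular
$S_i\subset\{|t_j|\le|\eta_i|\}$ and $D_i\le\mu_i|\eta_i|\one_{S_i}$.
Integrating first in $x_j$, over an interval of length $2|\eta_i|$, gives
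\begin{equation}\label{eq:wedge}
\PP(S_i)\le\rho_i,\qquad
\langle|\eta_i|\one_{S_i},\omega\rangle\lesssim\rho_i^2.
\end{equation}

\subsection{A test function}
\begin{lemma}\label{lem:test}
$\displaystyle\langle D,\omega\rangle+\sum_{i\text{ aligned}}\mu_i\rho_i^2
\lesssim\eps$.
\end{lemma}
\begin{proof}
For $v\in\real^d$, set $s_n=\sum_jv_j^n$. In the polynomial
\[
3(1+\gamma^2)s_2-6\gamma s_3+2s_2^2+s_4,
\]
replace each monomial $v^\alpha$ by the Hermite polynomial $\He_\alpha(x)$, and
call the result $\tau(x)$. Then $\|\tau\|\lesssim1$, and $\tau$ is orthogonal
to the constants. If $|v|=1$, Lemma~\ref{lem:gauss}(4) gives
$\langle\tau,\sigma(vx-b)\rangle=\phi(b)Q(v,b)$, where
\begin{align*}
Q&=3(1+\gamma^2)-6\gamma s_3b+(2+s_4)(b^2-1)\\
&=3Q_0+(1-s_4)(1-b^2)
\end{align*}
and
\[
Q_0=b^2-2\gamma s_3b+\gamma^2
=\sum_jv_j^2\big[(b-\gamma v_j)^2+\gamma^2(1-v_j^2)\big].
\]
Now $1-s_4=\sum_jv_j^2(1-v_j^2)$ and $b^2\le2(b-\gamma v_j)^2+2\gamma^2$ for
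each $j$. Hence $(1-s_4)b^2\le2Q_0$, and
\begin{equation}\label{eq:Q}
Q\ge Q_0+1-s_4\ge\sum_jv_j^2\big[(b-\gamma v_j)^2+1-v_j^2\big]\ge0.
\end{equation}
Also $Q=0$ at each target row. Writing $Q_i=Q(w_i/|w_i|,\bar\beta_i)$, we obtain
\[
\sum_{i:\,w_i\ne0}|w_i|\,\phi(\bar\beta_i)\,Q_i=\langle\tau,r\rangle
\lesssim\eps.
\]
It remains to compare the contribution of each row with its term in this sum.
Rows with $w_i=0$ have $D_i=0$. For the others, by~\eqref{eq:y}, the $j$th
bracket in~\eqref{eq:Q} equals $\|y_j\|^2/|w_i|^2$.

If $\ell_i$ is aligned, then $\mu_i^2\le|w_i|^2\le\frac54\mu_i^2$ and
$|\bar\beta_i|\le|\gamma|+\frac12$. So its term is at least
$\mu_i\rho_i^2/C$, while
$\langle D_i,\omega\rangle\lesssim\mu_i\rho_i^2$ by~\eqref{eq:wedge}.

If $\ell_i$ is not aligned, then $|w_i|^2\le5\|y_j\|^2$ for every $j$, and so
$Q_i\ge\frac15$. Here $D_i=|w_i|\sigma(Z-|\bar\beta_i|)$ with
$Z=\pm w_ix/|w_i|$. Lemma~\ref{lem:gauss}(3) gives
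$\langle D_i,\omega\rangle\lesssim|w_i|\phi(\bar\beta_i)$.
\end{proof}

\subsection{The piecewise affine term}
\begin{lemma}\label{lem:indep}
If $b_0,\ldots,b_d$ are affine functions and
$g=b_0+\sum_{j\in[d]}\one_{\{t_j>0\}}b_j$, then
$\sum_{j=0}^d\|b_j\|\lesssim\|g\|$.
\end{lemma}
\begin{proof}
Fix $j\in[d]$. The four functions
$\one_{\{t_j>0\}}$, $t_j\one_{\{t_j>0\}}$, $1$, $t_j$ of $x_j$ are linearly
independent. Let $\chi_0,\chi_1$ be the first two members of the dual basis in
their span. Their norms depend only on $\gamma$. Write $b_j=\alpha t_j+y$, with
$y$ independent of $x_j$. All terms of $g$ other than $\one_{\{t_j>0\}}b_j$ are
affine in $x_j$ when the other variables are fixed. So the expectations of
$g\chi_0$ and $g\chi_1$ over $x_j$ alone are $y$ and $\alpha$. By
Cauchy--Schwarz, $\|b_j\|\le C\|g\|$. Finally,
$\|b_0\|\le\|g\|+\sum_{j\in[d]}\|b_j\|$.
\end{proof}

Apply this to the function $f$ of~\eqref{eq:dec}. We get
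$|f|\lesssim\|f\|\omega$, and so, by Lemma~\ref{lem:test},
$\|f\|^2=\langle r,f\rangle-\langle D,f\rangle\lesssim\eps\|f\|$. Therefore
\begin{equation}\label{eq:f}
\sum_{j=0}^d\|a_j\|\lesssim\eps,\qquad|f|\lesssim\eps\,\omega,\qquad
\|D\|\lesssim\eps.
\end{equation}

Define the \emph{masses} $M_j^\pm=\sum_{i\in I_j^\pm}\mu_i$.
\begin{lemma}\label{lem:mass}
\mbox{}
\begin{enumerate}
\item $M_j^++M_j^-=1+O^\star(\eps)$.
\item $\sum_{i\text{ aligned}}\mu_i\rho_i\lesssim\eps^{1/2}$ and
$\|A-\sum_jM_j^-t_j\|\lesssim\eps^{1/2}$.
\item If $I_j^\pm\ne\emptyset$, it contains an index $i$ with
$\rho_i\lesssim(\eps/M_j^\pm)^{2/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The coefficient of $x_j$ in $a_j$ is $M_j^++M_j^--1$.

(2) The first estimate follows from (1), Lemma~\ref{lem:test} and
Cauchy--Schwarz. For the second, use
$A-\sum_jM_j^-t_j=a_0+\sum_j\sum_{i\in I_j^-}\mu_i\eta_i$.

(3) Let $\rho$ be the least $\rho_i$ in the class. We may assume $\rho>0$. Each
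$\eta_i$ is Gaussian or constant, so $\EE\eta_i^4\le3\rho_i^4$. By the
Paley--Zygmund inequality, $|\eta_i|\ge\rho/2$ with probability at least
$3/16$. Given such a value of $\eta_i$, the probability that $t_j$ has the
opposite sign and $|t_j|<\rho/4$ is at least $\rho/C$. On this event
$D_i\ge\mu_i\rho/4$. Summing over the class,
\[
M_j^\pm\rho^2\le C\langle D,\one_{\{|t_j|<\rho\}}\rangle
\le C\|D\|\rho^{1/2}\lesssim\eps\rho^{1/2}.\qedhere
\]
\end{proof}

\section{Networks with small loss: II}\label{sec:II}
The mass $M_j^+$ is not continuous in $\WW$. We replace it by the continuous
function
\[
u_j(\WW)=\sum_{i\in[k]}\sigma\big(w_{ij}-2\|\ell_i-w_{ij}t_j\|\big)
=\sum_{i\in I_j^+}\mu_i(1-2\rho_i),
\]
and set $u=\min_ju_j$. Note that $u_j(\WW)>0$ iff $I_j^+\ne\emptyset$. The next
two propositions hold for a sufficiently large absolute constant $N$, which is
then kept fixed.

\subsection{Reduction to the cube}
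\begin{prop}\label{prop:cube}
Suppose $0<\lambda\le d^{-N}$ and $\LL(\WW)\le\lambda$. There is a point
$c\in\cC_k$ with the following properties.
\begin{enumerate}
\item $\WW$ is joined to a matrix $\WW_c$ by a line segment on which
$\LL\le(1+1/d)\lambda$. In particular, $\cE(c)\le(1+1/d)\lambda$.
\item $|u_j(\WW)-(1-c_j)|\le1/d$ for all $j$.
\item If $u(\WW)>0$ and $c\ne0$, then $c$ has at most $m$ non-zero coordinates.
\item If $k=d+1$ and $c\ne0$, then $\|\WW-\WW_c\|\lesssim\lambda^{1/4}$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\eps=\sqrt{2\lambda}$.

\emph{Choice of $c$.} Set $c^\circ_j=0$ if $M_j^-\le\eps^{1/2}$, set
$c^\circ_j=1$ if $M_j^+\le\eps^{1/2}$, and otherwise set
$c^\circ_j=M_j^-/(M_j^++M_j^-)$. By Lemma~\ref{lem:mass}, the first two cases
are exclusive, and
\[
u_j(\WW)=1-c^\circ_j+O^\star(\eps^{1/2}),\qquad
\|A-A_{c^\circ}\|\lesssim\eps^{1/2}.
\]
Let $c=c^\circ$ if $|c^\circ|>\eps^{1/4}$, and $c=0$ otherwise. Then (2) holds.

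\emph{Representatives.} To each non-zero row of $\WW_c$ we assign an index $i$,
its \emph{representative}, such that
\begin{equation}\label{eq:rep}
\PP(S_i)\lesssim\eps^{1/3}.
\end{equation}
If $c_j<1$ then $M_j^+>\eps^{1/2}$, and if $c_j>0$ then $M_j^->\eps^{1/2}$. So
Lemma~\ref{lem:mass}(3) and~\eqref{eq:wedge} provide representatives for
$(1-c_j)t_j$ in $I_j^+$ and for $-c_jt_j$ in $I_j^-$.

Suppose $c\ne0$. The weight vector of $A$ then has length at least
$\eps^{1/4}/2$, and so $\sum_{i\in I_{\rm on}}|w_i|\ge\eps^{1/4}/2$. Moreover,
\begin{equation}\label{eq:tail}
0\le\sigma(-A)\le\sum_{i\in I_{\rm on}}\sigma(-\ell_i)\le D,
\qquad\EE D\lesssim\eps.
\end{equation}
Lemma~\ref{lem:gauss}(2) gives
$\sum_{i\in I_{\rm on}}|w_i|\PP(S_i)^2\lesssim\eps$. So some $i\in I_{\rm on}$
has $\PP(S_i)\lesssim\eps^{3/8}\le\eps^{1/3}$, and we let it represent $A_c$.
The same lemma gives $\PP(A<0)\lesssim\eps^{1/3}$.

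The representatives lie in different classes, so $c\in\cC_k$. Under the
hypotheses of (3), the non-empty classes include all $d$ of the $I_j^+$, the
class $I_{\rm on}$, and $I_j^-$ for each $j$ with $c_j>0$. This proves (3).
Form $\WW_c$ by putting each non-zero row in the position of its
representative, and denote its rows by $\ell_i'$. Under the hypotheses of (4),
every index is a representative. The rows of $\WW$ are then $A$ and
$\pm(t_j+a_j)$, $j\in[d]$, and (4) follows.

\emph{The loss at $\WW_c$.} Let $T=\sigma(-A_c)$. We claim that
\begin{equation}\label{eq:T}
\|T\|\le\eps+O^\star(\eps^{13/12}),\qquad\PP(T>0)\lesssim\eps^{1/3}.
\end{equation}
We may assume $c\ne0$. By~\eqref{eq:tail},
$\sigma(-A)\le(r-f)\one_{\{A<0\}}$. So~\eqref{eq:f} and H\"older's inequality
give
\[
\|\sigma(-A)\|\le\eps+O^\star\big(\eps\,\PP(A<0)^{1/4}\big)
\le\eps+O^\star(\eps^{13/12}).
\]
For any row $\ell=(w,\beta)$ with $w\ne0$, we have
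$\frac12\|\sigma(-\ell)\|^2=|w|^2\psi(-\bar\beta)$. The row $A_c$ has
$|w|=|c|>\eps^{1/4}$ and $|\bar\beta|\le|\gamma|\sqrt d$, and
$\|A-A_c\|\lesssim\eps^{1/2}$. So passing from $A_c$ to $A$ changes both
$\log|w|$ and $\bar\beta$ by $O^\star(\eps^{1/4})$. The bound on $\psi'/\psi$
in Lemma~\ref{lem:gauss}(1) now gives
$\|T\|=(1+O^\star(\eps^{1/4}))\|\sigma(-A)\|$. This proves the first part
of~\eqref{eq:T}. The second follows from the first and
Lemma~\ref{lem:gauss}(2).

\emph{The segment.} For $s\in[0,1]$, let $r_s$ be the residual of
$(1-s)\WW+s\WW_c$, and put $q_s=(1-s)r+sT$. Then
\[
\Delta:=q_s-r_s=\sum_i\big[(1-s)\sigma(\ell_i)+s\sigma(\ell'_i)
-\sigma((1-s)\ell_i+s\ell_i')\big].
\]
Each term is non-negative by convexity, and vanishes unless $i$ is a
representative. Bound the last ReLU in each remaining term from below by
$\one_{U_i}$ times its argument. Since
$\sum_i(\sigma(\ell_i')-\one_{U_i}\ell_i')=T$, we get
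\[
0\le\Delta\le(1-s)\sum_{i\text{ representative}}D_i+sT.
\]
Consequently $q_s\ge r_s\ge(1-s)f\ge-|f|$. Also $\|\Delta\|\lesssim\eps$. There
are at most $2d+1$ representatives, so by~\eqref{eq:rep} and~\eqref{eq:T} the
function $\Delta$ vanishes outside a set of probability $\lesssim\eps^{1/3}$.
Using H\"older's inequality again,
\[
\|r_s\|^2-\|q_s\|^2=-\langle q_s+r_s,\Delta\rangle
\le2\langle|f|,\Delta\rangle\lesssim\eps\langle\omega,\Delta\rangle
\lesssim\eps^{2+1/12}.
\]
As $\|q_s\|\le\max\{\|r\|,\|T\|\}$, we conclude that
$\|r_s\|^2\le(1+O^\star(\eps^{1/12}))\eps^2$. This proves (1).
\end{proof}

\subsection{A descent direction}
\begin{prop}\label{prop:descent}
Suppose $\LL(\WW)\le d^{-N}$ and $u(\WW)\ge1/d$. There is a matrix $\WW_0$,
with non-zero rows $t_1,\ldots,t_d$, such that
\[
\langle\grad(\WW),\WW-\WW_0\rangle\ge\LL(\WW).
\]
\end{prop}
\begin{proof}
We may assume $r\ne0$ and take $\eps=\|r\|$. Since $M_j^+\ge1/d$,
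Lemma~\ref{lem:mass}(3) gives $i=i(j)\in I_j^+$ with
$\rho_i\lesssim\eps^{2/3}$. Let $\WW_0$ have $t_j$ in row $i(j)$, and set
\[
D_j^\star=\sigma(t_j)-\one_{\{\ell_i>0\}}t_j=|t_j|\one_{S_i}.
\]
Then $0\le D_j^\star\le|\eta_i|\one_{S_i}$, so
$\langle D_j^\star,\omega\rangle\lesssim\eps^{4/3}$ by~\eqref{eq:wedge}. Using
\eqref{eq:grad}, the inequality $r\ge-|f|$ and~\eqref{eq:f},
\[
\langle\grad(\WW),\WW-\WW_0\rangle=\|r\|^2+\sum_j\langle r,D_j^\star\rangle
\ge\eps^2-O^\star(\eps^{7/3})\ge\frac{\eps^2}2.\qedhere
\]
\end{proof}

\section{Critical values and barriers}\label{sec:main}
Let $K$ be the closed set $\{\WW\mid u(\WW)\le1/d\}$.

\begin{lemma}\label{lem:K}
\mbox{}
\begin{enumerate}
\item Every critical point with $0<\LL\le d^{-N}$ lies in $K$.
\item Suppose $\WW\in K$ and $\LL(\WW)\le d^{-N}$. Then $\gamma<0$, $k>d$ and
$\LL(\WW)\ge(\kappa-o(1))\cE_d>0$. The point $c$ given by
Proposition~\ref{prop:cube} with $\lambda=\LL(\WW)$ is non-zero, and
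$\hat c=c/\max_jc_j$ satisfies $\cE(\hat c)\le(1+o(1))\LL(\WW)$.
\item Suppose $\gamma<0$, $c\in\cC_k$, $c_j=1$ and
$\sum_lc_l\ge1+1/(2|\gamma|)$. Then $u_j(\WW_c)=0$, and so $\WW_c\in K$.
\item $\LL$ attains its minimum on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) This is immediate from Proposition~\ref{prop:descent}.

(2) Apply Proposition~\ref{prop:cube} with any positive
$\lambda\in[\LL(\WW),d^{-N}]$. We get $\max_jc_j\ge1-2/d$. Hence $k>d$ and, by
homogeneity, $\cE(\hat c)\le(1+o(1))\lambda$. If $\gamma\ge0$, then
\eqref{eq:E} gives $\cE(\hat c)\ge\psi(0)=\frac14$, a contradiction. So
$\gamma<0$, and $\cE(\hat c)\ge\kappa\cE_d$ by Lemma~\ref{lem:cube}(1). Letting
$\lambda$ decrease to $\LL(\WW)$ gives the lower bound. In particular, the
choice $\lambda=\LL(\WW)$ is allowed.

(3) The only row of $\WW_c$ with positive $j$th weight is $A_c$. That weight is
$1$, and $\|A_c-t_j\|\ge|\gamma|(\sum_lc_l-1)\ge\frac12$.

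(4) Take a minimizing sequence in $K$. The neuron outputs are non-negative and
their sum is bounded in $L^2$, so each $\|\sigma(\ell_i)\|$ is bounded. Pass to
a subsequence along which each row either converges, or has
$\|\ell_i\|\to\infty$ with $\ell_i/\|\ell_i\|$ converging to some $\ell$. In
the second case $\sigma(\ell)=0$. So $\ell$ is the constant $-1$, and
$\sigma(\ell_i)\to0$ pointwise. Form the limit matrix, with zero rows in place
of the divergent ones. It lies in $K$, because each $u_j$ is a sum of
non-negative continuous functions of the separate rows. It is a minimizer by
Fatou's lemma.
\end{proof}

\subsection{The spurious minimum and its escape level}
\begin{thm}\label{thm:valley}
Let $\gamma<0$ and $m=k-d-1$.
\begin{enumerate}
\item If $d<k\le2d$, there is a spurious local minimum $\WW_\star$ with
\[
\LL(\WW_\star)=\min_K\LL=\gap(k,d)\le\cE_d.
\]
It satisfies $\esc(\WW_\star)\ge(e^{\gamma^2/2}-o(1))\LL(\WW_\star)$. If
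$m\ge1$, then
\[
\min\{d^{-N},(\kappa-o(1))\cE_m\}\le\esc(\WW_\star)\le C\cE_m,
\]
and if $m=0$, then $\esc(\WW_\star)\ge d^{-N}$.
\item If $k\ge2d+1$, then $\esc(\WW)\le(1+1/d)\LL(\WW)$ whenever
$\LL(\WW)\le d^{-N}$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $\WW_\star$ minimize $\LL$ on $K$. Lemma~\ref{lem:K}(3), with
$c=(1,\ldots,1)$, gives $\LL(\WW_\star)\le\cE_d$. By Lemma~\ref{lem:K}(2),
$\LL(\WW_\star)>0$.

Consider any $\WW$ with $u(\WW)=1/d$ and $\LL(\WW)\le d^{-N}$. Let $\hat c$ be
as in Lemma~\ref{lem:K}(2). By Proposition~\ref{prop:cube}(3), $\hat c$ has at
most $m$ non-zero coordinates. So $m\ge1$ and, by Lemma~\ref{lem:cube}(1),
\begin{equation}\label{eq:b1}
\LL(\WW)\ge(\kappa-o(1))\cE_m.
\end{equation}
Since $m<d$, the point $\hat c$ has a zero coordinate. Let $c'$ be obtained
from $\hat c$ as in Lemma~\ref{lem:cube}(3). It has at most $m+1$ non-zero
coordinates, one of which equals $1$, so $c'\in\cC_k$. We have
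$\psi(|\gamma|\sqrt{\nu(\hat c)})\le\cE(\hat c)\le2d^{-N}$. Hence
$\nu(\hat c)\to\infty$ uniformly in $\WW$, and so does
$\sum_jc'_j\ge\sqrt{\nu(\hat c)}$. Therefore $\WW_{c'}\in K$ and
\begin{equation}\label{eq:b2}
\LL(\WW_\star)\le\cE(c')\le(e^{-\gamma^2/2}+o(1))\LL(\WW).
\end{equation}

It follows from~\eqref{eq:b2} that $u(\WW_\star)<1/d$. So $\WW_\star$ is
interior to $K$ and is a local minimum of $\LL$. By Lemma~\ref{lem:K}(1), its
loss is $\gap(k,d)$. The set $K$ contains no global minimum, so every path from
$\WW_\star$ to a global minimum meets $\{u=1/d\}$. At such a point either
$\LL>d^{-N}$, or $m\ge1$ and both~\eqref{eq:b1} and~\eqref{eq:b2} hold. As
$\LL(\WW_\star)$ is exponentially small, this proves all the lower bounds on
$\esc(\WW_\star)$.

For the upper bound, join $\WW_\star$ to a matrix $\WW_c$ by
Proposition~\ref{prop:cube}, with loss at most $2\cE_d$. Let $n$ be the number
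of non-zero coordinates of $c$. Lemmas~\ref{lem:cube}(1) and~\ref{lem:K}(2)
give $\kappa\cE_n\le2\cE_d$. Move $c$ in a straight line to the vertex with the
same support. If $n>m$, set coordinates to zero one at a time, along edges of
the cube, until $m$ remain. Then move straight to $0$. This path lies in
$\cC_k$ and lifts by Remark~\ref{rem:lift}. At each corner $\cE$ is either at
most $C\cE_d$, or equal to $\cE_p$ for some $p\ge m$. By convexity,
$\cE\le C\cE_m$ along the whole path.

(2) We may assume $\LL(\WW)>0$. Join $\WW$ to $\WW_c$ by
Proposition~\ref{prop:cube}, with $\lambda=\LL(\WW)$. Now $\cC_k$ is the whole
cube, and $\cE(sc)=s^2\cE(c)$ decreases to zero as $s$ goes from $1$ to $0$.
\end{proof}

\subsection{The gap}
\begin{thm}\label{thm:gap}
\mbox{}
\begin{enumerate}
\item If $\gamma\ge0$ or $k=d$, then $\gap(k,d)\ge d^{-N}$.
\item If $\gamma<0$ and $k>d$, then
\[
(\kappa-o(1))\,\cE_d\le\gap(k,d)\le\cE_d.
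\]
Moreover, $\gap(d+1,d)=(1-o(1))\cE_d$, and $\gap(k,d)=(\kappa+o(1))\cE_d$ for
$k\ge2d$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement (1) and the lower bound in (2) follow from Lemma~\ref{lem:K}(1,2).
Appending a zero row preserves criticality, so $\gap(k,d)$ is non-increasing in
$k$. The upper bound now follows from Theorem~\ref{thm:valley}(1).

If $k=d+1$, the point $c$ in Lemma~\ref{lem:K}(2) is a non-zero vertex, so
$(1+1/d)\LL(\WW)\ge\cE(c)\ge\cE_d$. If $k=2d$, the point $c$ of
Lemma~\ref{lem:cube}(2) lies in $\cC_k$, and $\WW_c\in K$ by
Lemma~\ref{lem:K}(3). Hence $\gap(2d,d)=\min_K\LL\le(\kappa+o(1))\cE_d$.
\end{proof}

For $\gamma<0$ and $k>d$, we have shown that
$\min_K\LL=(1+o(1))\gap(k,d)$. In that case the next result says that the gap
is also, asymptotically, the exact loss below which gradient flow must succeed.

\begin{cor}
Let $\WW(t)$, $t\ge0$, be a locally absolutely continuous solution of
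$\WW'=-\grad(\WW)$. If $\LL(\WW(0))<\min\{d^{-N},\min_K\LL\}$, then
$\LL(\WW(t))\to0$.
\end{cor}
\begin{proof}
Write $L(t)=\LL(\WW(t))$. The loss is locally Lipschitz and the gradient
vanishes on zero rows, so $L'=-\|\grad\|^2$ almost everywhere. Thus the
trajectory avoids $K$, and $\|\WW(t)-\WW(0)\|\le\sqrt{tL(0)}$.
Proposition~\ref{prop:descent} then gives $L'\le-\alpha L^2/(1+t)$ for some
$\alpha>0$ independent of $t$. So $L$ cannot have a positive limit.
\end{proof}

\section{Families of spurious minima when $k=d+1$}\label{sec:one}
Assume $\gamma<0$ and $k=d+1$, so that $\cC_k$ is the set of vertices of the
cube. For non-empty $J\subset[d]$, let $\WW_J$ be the matrix whose $j$th row is
$-t_j$ for $j\in J$ and $t_j$ for $j\notin J$, and whose last row is
$A_J=\sum_{j\in J}t_j$. Its loss is $\cE_{|J|}$. The group $\Delta S_d$
permutes the first $d$ rows and the first $d$ columns simultaneously, and
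preserves $\LL$.

\begin{thm}\label{thm:one}
There is an absolute constant $N_1$ with the following properties.
\begin{enumerate}
\item If $\cE_{|J|}\le d^{-N_1}$, there is a non-degenerate local minimum
$\widehat\WW_J$ with
\[
0<\|\widehat\WW_J-\WW_J\|\lesssim\cE_{|J|}^{1/2},\qquad
\frac{\cE_{|J|}}{1+1/d}\le\LL(\widehat\WW_J)<\cE_{|J|}.
\]
It is fixed by every element of $\Delta S_d$ that preserves $J$.
\item Up to the order of the rows, every critical point with
$0<\LL\le\frac12d^{-N_1}$ is one of these minima.
\end{enumerate}
\end{thm}
\begin{proof}
We first bound the Hessian. Where all $w_i\ne0$, we may
differentiate~\eqref{eq:grad} through $r$ and through each half space, since
$r$ is continuous in $x$ with linear growth. Both derivatives are continuous.
So $\LL$ is $C^2$ there, and
\[
D^2\LL(\WW)(\mathbf a,\mathbf a)=
\Big\|\sum_i\one_{\{\ell_i>0\}}a_i\Big\|^2+
\sum_i\frac{\phi(\bar\beta_i)}{|w_i|}\,\EE\big[r\,a_i^2\bigm|\ell_i=0\big].
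\]
Let $\delta=d^{-b}$, where $b$ is a large absolute constant. Suppose
$\cE_{|J|}\le\delta^2$ and $\|\WW-\WW_J\|\le\delta$. Then all
$|w_i|\ge\frac12$.

For $j\in[d]$, the set $\{\ell_j>0\}$ differs from $\{\pm t_j>0\}$ by
probability $\lesssim\delta$, by~\eqref{eq:wedge}. For the last row,
$\EE\sigma(-\ell_{d+1})\lesssim\delta$, so
$\PP(\ell_{d+1}\le0)\lesssim\delta^{1/2}$ by Lemma~\ref{lem:gauss}(2). By
H\"older's inequality, the sum in the first term is within
$O^\star(\delta^{1/8}\|\mathbf a\|)$ in $L^2$ of
$g=a_{d+1}+\sum_{j\in[d]}\one_{\{\pm t_j>0\}}a_j$. Writing
$\one_{\{t_j<0\}}=1-\one_{\{t_j>0\}}$ and using Lemma~\ref{lem:indep}, we have
$\|\mathbf a\|\lesssim\|g\|$.

The residual at $\WW_J$ is non-negative, so $r\ge-\sqrt k\,\delta\omega$. Since
$\phi(\bar\beta_i)\EE[\omega^3\mid\ell_i=0]\lesssim1$, the second term is at
least $-O^\star(\delta\|\mathbf a\|^2)$. Hence, for large $b$, the Hessian is
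at least $d^{-b}$ times the identity throughout the closed ball $B_J$ of
radius $\delta$ about $\WW_J$.

(1) Take $N_1\ge\max\{N,3b+1\}$, and let $\widehat\WW_J$ minimize $\LL$ on
$B_J$. Strong convexity gives
$\|\widehat\WW_J-\WW_J\|^2\le2d^b\cE_{|J|}<\delta^2$. So $\widehat\WW_J$ is a
non-degenerate local minimum and the only critical point in $B_J$. By
uniqueness it has the symmetries of $\WW_J$. The point $\WW_J$ is not critical:
the derivative of $\LL$ under scaling of a row $-t_j$ is
$\langle\sigma(-A_J),\sigma(-t_j)\rangle>0$. This gives the two strict
inequalities.

The hypothesis forces $|J|$ to be large. So $u_j(\WW_J)=0$ for $j\in J$, by
Lemma~\ref{lem:K}(3), while $u_j(\WW_J)=1$ for $j\notin J$. The values of $u_j$
at $\widehat\WW_J$ differ from these by $O^\star(\delta)$. Apply
Proposition~\ref{prop:cube} to $\widehat\WW_J$, with any admissible $\lambda$.
By part (2) of the proposition, the vertex obtained is the indicator of $J$.
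By part (1), $\cE_{|J|}\le(1+1/d)\lambda$. Let $\lambda$ decrease to
$\LL(\widehat\WW_J)$.

(2) Let $\WW$ be such a critical point. By Lemma~\ref{lem:K}(1,2), its
associated point $c$ is the indicator of a non-empty set $J$, and
$\cE_{|J|}\le(1+1/d)\LL(\WW)\le d^{-N_1}$. If $N_1$ is large enough,
Proposition~\ref{prop:cube}(4) places a row permutation of $\WW$ in $B_J$.
\end{proof}

By~\eqref{eq:Ep}, the hypothesis of (1) holds whenever $|J|\ge C\log d$. So
the theorem gives $(1-o(1))2^d$ minima. No two differ by a permutation of the
rows, as they are distinguished by the functions $u_j$.

By an FPS we mean a series $\sum_{n\ge n_0}\alpha_nd^{-n/q}$, with
$q\in\mathbb N$ and $n_0\in\mathbb Z$, that converges for large $d$. Finitely
many positive powers of $d$ are therefore allowed.

\begin{cor}\label{cor:fps}
For every $\gamma<0$, the $\Delta S_d$-symmetric family $\widehat\WW_{[d]}$ of
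non-degenerate spurious minima cannot be represented by FPS. Neither can its
loss.
\end{cor}
\begin{proof}
The fixed point space of $\Delta S_d$ has five coordinates. They are the
diagonal weight, off-diagonal weight and normalized bias of the first $d$ rows,
and the common weight and normalized bias of the last row. At $\WW_{[d]}$ their
values are
\[
(-1,\;0,\;-\gamma,\;1,\;\gamma\sqrt d\,).
\]
By Theorem~\ref{thm:one}, the coordinates of $\widehat\WW_{[d]}$ differ from
these by $O^\star(e^{-\gamma^2d/4})$, and the differences are not all zero. The
loss is also positive and exponentially small. But an FPS that decays faster
than every power of $d$ is identically zero.
\end{proof}

\begin{rem}
Corollary~\ref{cor:fps} does not conflict with the computations
of~\cite[\S15]{Field}, where $k=d$ and $\gamma=0$. The difficulty with
subanalyticity discussed in~\cite[\S9]{Field} comes from angles near $0$ or
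$\pi$. The obstruction found here comes from the last row, which is not
parallel to any target row and whose normalized bias diverges like
$\gamma\sqrt d$.\rend
\end{rem}

\appendix
\section{Review of Gaussian integrals}\label{app}
Let $Z$ be standard normal. Let $\He_n$ be the Hermite polynomials, so that
$\He_0=1$, $\He_1(b)=b$ and $\He_2(b)=b^2-1$. For a multi-index $\alpha$, set
$\He_\alpha(x)=\prod_j\He_{\alpha_j}(x_j)$.

\begin{lemma}\label{lem:gauss}
\mbox{}
\begin{enumerate}
\item The functions $\psi$ and $\psi/\phi$ are positive and decreasing. For
$R>0$ we have $\psi(R)\le\phi(R)/R^3$, and the ratio of the two sides tends to
$1$ as $R\to\infty$. For all $R$, $|\psi'(R)|\le C(1+|R|)\psi(R)$.
\item For any row $\ell=(w,\beta)$, we have
$\EE\sigma(-\ell)\ge\frac14|w|\,\PP(\ell\le0)^2$.
\item If $|v|=1$ and $b\ge0$, then
$\langle\sigma(vx-b),\omega\rangle\le(2+\sqrt d)\phi(b)$.
\item If $|v|=1$ and $\alpha$ has degree $n\ge2$, then
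\[
\langle\He_\alpha,\sigma(vx-b)\rangle=v^\alpha\He_{n-2}(b)\phi(b).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Substitution gives
\[
\frac{\psi(R)}{\phi(R)}=\frac12\int_0^\infty s^2e^{-Rs-s^2/2}\,ds,\qquad
\frac{\psi'(R)}{\phi(R)}=-\int_0^\infty s\,e^{-Rs-s^2/2}\,ds.
\]
The monotonicity is clear, and rescaling $s$ by $R$ gives the bound and the
asymptotics. The ratio $|\psi'|/\psi$ is continuous, is asymptotic to $R$ at
$+\infty$, and tends to $0$ at $-\infty$.

(2) We may assume $w\ne0$. Let $p=\PP(\ell\le0)$. The density of $\ell/|w|$ is
at most $1$, so $\ell<-|w|p/2$ with probability at least $p/2$.

(3) With $Z=vx$ we have $\omega\le|Z|+\omega'$, where $\omega'$ is independent
of $Z$ and $\EE\omega'\le\sqrt d$. For $b\ge0$,
$\EE\sigma(Z-b)\le\phi(b)$ and $\EE[Z\sigma(Z-b)]=\PP(Z>b)\le2\phi(b)$.

(4) The generating function of the Hermite polynomials gives
$\EE[\He_\alpha(x)\mid vx]=v^\alpha\He_n(vx)$. Now use
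$\He_n\phi=(-1)^n\phi^{(n)}$ and integrate by parts twice.
\end{proof}

\end{document}
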